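# On the Learnability of Acyclic Relational Preference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional preference relational networks (*CPR-nets*) support tractable optimization and ranking when they are acyclic, but their online learnability was established only for trees. Call an attribute with several parents a *junction*, and fix the clause and domain sizes. We show that acyclic CPR-nets with a bounded number of junctions are efficiently online learnable from both optimization and ranking tasks. Conversely, no computable, nondecreasing and unbounded number of junctions can be allowed, unless Clique has a randomized fixed-parameter algorithm. For the whole acyclic class over $a$ attributes, we give an efficient learner whose loss is at most $a$ times that of the best network, up to a sublinear term. If learning parity with noise is subexponentially hard, the factor $a^{1-\varepsilon}$ is unattainable for optimization tasks, even with two parents and binary values. For optimization tasks, both lower bounds are independent of the representation. They hold for every efficient learner that fills in the attributes in an order of its choice and pays for each attribute that the user corrects.

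## 1 Introduction

A decision maker that serves a human user must hold a model of the user's preferences, answer queries with it, and revise it when the user disagrees. Ideally, then, the models with which it can *reason* should also be models that it can *learn*.

Conditional preference networks (*CP-nets*) [7] are a standard setting for this question. Acyclic CP-nets can be identified by querying the user [1,18], whereas fitting one to a given set of comparisons is intractable [9]. Koriche [17] lifted these networks to relational domains. He showed that optimization and ranking are tractable for acyclic CPR-nets of constant in-degree, and that *tree-structured* CPR-nets can be learned online from both tasks, with no assumption on the examples. The two results leave a wide gap. A traveller whose choice of seat depends on both the aircraft and the departure time is covered by the first and not by the second.

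In this paper, we measure this gap in two ways, for constant clause and domain sizes. The first measure is the number of *junctions*, that is, of attributes with at least two parents. Any constant number of junctions can be learned efficiently, with the same order of regret as Koriche obtains for trees (Theorem 1). If Clique has no randomized fixed-parameter algorithm, this is the exact frontier: a computable nondecreasing bound on the number of junctions gives an efficiently learnable class if and only if it is bounded (Theorem 3).

The second measure is the *ratio* between the loss of the learner and that of the best acyclic network. Over $a$ attributes, ratio $a$ is attainable (Theorem 2). If learning parity with noise (*LPN*) is subexponentially hard, ratio $a^{1-\varepsilon}$ is unattainable for optimization tasks (Theorem 4). Under this assumption, allowing a second parent moves the best ratio from $1$ to almost $a$.

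A lower bound for learners that must output a network leaves open the possibility that another kind of predictor succeeds. For optimization tasks, we exclude this possibility. The learner may use any polynomial-time procedure to propose values for the attributes, one attribute after another. It may choose their order after seeing the instance, and it is told the correct values after each proposal. Our proofs use the relational language itself: an attribute over many objects holds a long string, and the references of the database can describe a circuit.

Several ingredients come from earlier work. The first learner combines Edmonds' branching algorithm [12] with Steiner tree computations [11]. The closest structural result is that of Gaspers et al. [14], who optimize over polytrees that are a few arcs away from a branching; our networks need not be polytrees. The second learner uses sleeping experts [6,13]. Theorem 4 encrypts secrets along the rules of a Horn system, as in Yao's secret sharing scheme (see [22]), and uses the circular security argument for LPN of Applebaum et al. [2]. Hirahara [16] previously used secret sharing to pass from monotone satisfiability to the hardness of learning.

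We also need a hardness gap for the smallest generating set of a Horn system. The published bounds that we know for this and related problems [4,8,10] are too weak for our purpose, so we prove the required one as a lemma. Its proof draws on the use of dispersers by Umans [21], the hashing inside monotone circuits of Marx [19], and the line percolation bound of Balister et al. [3].

## 2 Language and Semantics

We recall the parts of the framework of [17] that are needed here. A *schema* has $a$ attributes and $r$ references, all of constant arity. Each attribute has at most $d$ values and an *aggregator*, which maps sets of values to values. A *skeleton* supplies the objects and interprets the references. An *outcome* $J$ extends a skeleton by giving each attribute $x$ a function $J_x$ from tuples of objects to values.

**Language.** A *rule* for an attribute $x$ consists of a clause and a table. The body of the clause is an acyclic conjunction of at most $c$ atoms, built from references and from at most $p$ other attributes, the *parents* of $x$. Given an outcome and a tuple $\mathbf o$, the values of each parent that satisfy the body are aggregated. The resulting tuple is the *context* of $x(\mathbf o)$. The table has one *entry* for each context, which is a total order on the values of $x$. Every attribute admits parentless rules, and these have a single entry.

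A CPR-net chooses one rule for each attribute. Let $\mathcal N_{\mathtt{acy}}[p,c,d]$ be the class of CPR-nets whose dependency graph is acyclic. Let $\mathcal N_\kappa[p,c,d]$ be the subclass with at most $\kappa(a)$ junctions, so that $\kappa=0$ gives the tree-structured networks. The parameters $p,c,d$ are constants throughout. Up to renaming of variables, the number $M$ of rules is therefore polynomial in $a$ and $r$.

**Tasks and losses.** In an *optimization task*, the instance is a partial outcome $I$ and the response is a completion $J$. The loss $\ell_{\mathtt{opt}}$ of a network counts its violated entries. An entry for $x$ is violated if some $x(\mathbf o)$ is unknown in $I$, has the context of this entry in $J$, and does not take the entry's best value in $J$.

In a *ranking task*, the response orders $m$ outcomes. For each pair of them, the loss $\ell_{\mathtt{rank}}$ charges an entry if some $x(\mathbf o)$ has the entry's context in both outcomes and a better value in the lower-ranked one. These are the two losses of [17].

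The optimization task also makes sense for predictors that are not networks. A *completer* receives $I$ and repeats the following step until all attributes are treated: it picks a new attribute $x$, proposes a function for it, and is shown $J_x$. Its loss $\ell_{\mathtt{cor}}$ is the number of wrong proposals. An acyclic network acts as a completer by following a topological order and proposing the best values given the parents. For such a network,
$$\ell_{\mathtt{cor}}\le \ell_{\mathtt{opt}}\le d^p\,\ell_{\mathtt{cor}}. \tag{1}$$
On networks, all three losses are *additive*. This means that $\ell(N)=\sum_{R\in N}\ell(R)$, where the loss $\ell(R)\in[0,B]$ of a rule on an example is computable in polynomial time. One can take $B=d^p$ for $\ell_{\mathtt{opt}}$, $B=d^pm^2$ for $\ell_{\mathtt{rank}}$, and $B=1$ for $\ell_{\mathtt{cor}}$.

**Learners.** Before each of $T$ trials, a *proper* learner chooses a network in the class $\mathcal N$, while an *arbitrary* learner chooses any completer. A learner has *ratio* $\rho$ if, for every fixed sequence of examples, its expected cumulative loss is at most
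$$\rho\cdot\min_{N\in\mathcal N}\sum_{t=1}^T\ell_t(N)\;+\;\mathrm{poly}\cdot T^{1-\theta}. \tag{2}$$
Here $\theta>0$ is a constant, and poly is a polynomial in the sizes of the schema and of the largest example. The learner is *efficient* if its running time, including that of its completers, is polynomial in these sizes and in $T$. The class is *efficiently learnable* if some efficient learner has ratio $1$. The polynomial rate in (2) rules out learners that wait exponentially many trials and then search exhaustively.

## 3 Dependency Structures

This section treats the combinatorial problem behind learning, which is to choose cheap rules without creating a cycle. We begin with the tractable case.

**Lemma 1.** *Let $\kappa$ be a constant. Given a rational cost for each rule, a network of minimum total cost in $\mathcal N_\kappa[p,c,d]$ can be found in polynomial time.*

*Proof.* Enumerate the sequences $R_1,\dots,R_j$ of at most $\kappa$ rules with several parents, for distinct attributes $x_1,\dots,x_j$, such that $x_{i'}$ is a parent in $R_i$ only if $i'<i$. Fix one sequence. Add a vertex $x_0$ and call $x_0,\dots,x_j$ the *roots*.

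Each rule with at most one parent for a non-root $y$ becomes an arc into $y$. It starts at the parent, or at $x_0$ if there is none. The *deadline* of $y$ is $i-1$ if $R_i$ is the first rule of the sequence having $y$ as a parent, and is $j$ if there is no such rule. A set of arcs is *feasible* if each non-root is reachable from a root whose index is at most its deadline. It is a *branching* if exactly one of its arcs enters each non-root.

A feasible branching is a forest with roots $x_0,\dots,x_j$. Together with $R_1,\dots,R_j$ it gives an acyclic network, since the trees can be listed in the order of their roots. Conversely, every network of the class arises in this way when its junctions are listed in topological order. It remains to find a cheapest feasible branching.

Every feasible set contains a feasible branching. Indeed, for $i=0,\dots,j$, we can grow a tree from $x_i$ over the vertices reachable from $x_i$ and from no earlier root. For nonnegative costs, we may thus minimize over all feasible sets.

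At each non-root, subtract the least cost of an entering arc from the costs of all entering arcs. This shifts the costs of all branchings equally and leaves every arc nonnegative. Select a zero-cost arc into each non-root. There are two cases.

Suppose that the selected arcs contain a cycle. Contract it into one vertex, whose deadline is the least deadline on the cycle. A feasible set remains feasible after contraction. A feasible set of the contracted graph lifts back, at no cost, by adding the cycle. The optimum is therefore unchanged, and we recurse on fewer vertices.

Otherwise, the selected arcs connect every non-root to some root for free. Only the vertices with deadline below $j$ impose any further constraint, and there are at most $p\kappa$ of them. For a nonempty set $Y$ of these terminals, let $S(v,Y)$ be the least cost of reaching all of $Y$ from $v$. It satisfies the Dreyfus–Wagner recurrence: $S(v,\{y\})=\mathrm{dist}(v,y)$ and, for $|Y|\ge2$,
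$$S(v,Y)=\min_{u,\ \emptyset\ne Y'\subsetneq Y}\ \mathrm{dist}(v,u)+S(u,Y')+S(u,Y\setminus Y').$$
Put $S(v,\emptyset)=0$. Minimize $\sum_i S(x_i,Y_i)$ over the constantly many assignments of terminals to roots that respect the deadlines. The union of the corresponding trees and the selected arcs is feasible, and costs at most this minimum. No feasible branching costs less, because its trees are disjoint. ∎

The hard cases are described by *Horn systems*. A Horn system $H$ consists of a set $X$ of *atoms* and a set of implications $P\to x$, where $P\subseteq X\setminus\{x\}$ and $|P|\le2$. Its *size* is the number of atoms plus the number of implications. A *selection* is a set of implications with distinct heads whose dependency graph is acyclic. A set of atoms is *closed* if it contains $x$ whenever it includes the premises of some $P\to x$. A *generator* is a set whose only closed superset is $X$. We write $\mathrm{gen}(H)$ for the least size of a generator.

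Consider a graph whose vertices have $k\ge3$ colors and whose edges join distinct colors. Its *clique system* has an atom for each vertex, for each edge, and for each of the pairs of colors $\pi_1,\dots,\pi_l$, where $l=\binom k2$. It has further atoms $z_2,\dots,z_l$, and we put $z_1=\pi_1$. The following implications have weight $k+1$:

- $\{u,v\}\to uv$ and $\{uv\}\to\pi$, for each edge $uv$ with pair of colors $\pi$;
- $\{z_{i-1},\pi_i\}\to z_i$, for $2\le i\le l$;
- $\{z_l\}\to x$, for each atom $x\ne z_l$.

In addition, each vertex $v$ has the implication $\emptyset\to v$, of weight $k$. Let $W=(k+1)|X|-k$.

**Lemma 2.** *If the graph has a $k$-clique, then some selection has weight $W$, covers all atoms, and contains at most $k^2$ implications with two premises. Otherwise every selection has weight at most $W-1$.*

*Proof.* Given a clique, use $\emptyset\to v$ for its $k$ vertices. Derive its edges, the $\pi_i$ and the $z_i$, and then derive all other atoms from $z_l$. This uses $2l-1\le k^2$ implications with two premises.

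Conversely, a selection that misses an atom has weight at most $(k+1)(|X|-1)=W-1$. Consider a selection that misses none. By acyclicity, no ancestor of $z_l$ is derived from $z_l$. Hence these ancestors include an edge for each pair of colors, and the endpoints of these edges use implications of weight $k$. If there is no $k$-clique, there are at least $k+1$ such endpoints. ∎

For the bound on ratios we need a much larger gap, which we obtain in two steps. An input of a monotone circuit is identified with its set of true variables.

We use the following consequence of the expanders of Guruswami, Umans and Vadhan [15]. For each constant $\beta>0$ and all $2\le K\le2^\nu$, there is a map $\Gamma:\{0,1\}^\nu\times[D]\to[Q]$, computable in time polynomial in $\nu$, with $D=O(\nu^{2+2/\beta})$ and $Q\le D^2K^{1+\beta}$, such that $|\Gamma(S\times[D])|\ge|S|$ whenever $|S|\le K$.

**Lemma 3.** *For each constant $\beta>0$, a CNF formula $\varphi$ can be turned in polynomial time into an integer $K\ge|\varphi|$ and a monotone circuit $F$ with $Q$ variables, where $K\le Q\le K^{1+3\beta}$, such that:*

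- *if $\varphi$ is satisfiable, then $F$ accepts a nonempty set of size at most $K^\beta$;*
- *otherwise, $F$ rejects every set of size less than $K$.*

*Proof.* Add unused variables, so that their number $\nu$ is large and exceeds the original length of $\varphi$. Take $K=\nu^{C}$, where the constant $C$ is large enough that $\nu D\le K^\beta$. The bounds on $Q$ follow. Say that $Z\subseteq[Q]$ *covers* a string $w$ if $\Gamma(w,l)\in Z$ for all $l\in[D]$. By expansion, a set of size less than $K$ covers fewer than $K$ strings.

The circuit builds assignments bit by bit and keeps the covered ones in a hash table. A *register* is a family of $2\nu$ gates indexed by pairs $(j,b)\in[\nu]\times\{0,1\}$. It *contains* $w$ if all the gates $(j,w_j)$ are true. It *holds* $w$ if exactly these gates are true. It is *empty* if no gate is true.

For a polynomial-time predicate $f(w)$, define a monotone subcircuit $\langle f\rangle$ on a register as follows. Take a circuit for $f$, push its negations to the inputs, replace each literal $w_j=b$ by the gate $(j,b)$, and conjoin the result with the disjunction of all gates of the register. Then $\langle f\rangle$ is false on an empty register and equals $f(w)$ on a register holding $w$. By monotonicity, it is true whenever the register contains a string that satisfies $f$.

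For each of the first $\nu K^2$ primes $q$, we build levels $0,\dots,\nu$. Level $0$ has one constant register, which holds $0^\nu$. Each level $i\ge1$ has one register for each residue modulo $q$. Write $w^{i,b}$ for the string $w$ with its $i$th bit set to $b$, and let $\xi_1,\dots,\xi_Q$ be the variables of $F$. For each register of level $i-1$ and each bit $b$, put
$$\mathrm{pass}=\bigwedge_{l\in[D]}\ \bigvee_{z\in[Q]}\big(\xi_z\wedge\langle\Gamma(w^{i,b},l)=z\rangle\big).$$
At level $i$, the gate $(j,b')$ of the register for the residue $t$ is the disjunction, over all registers of level $i-1$ and all bits $b$, of
$$\mathrm{pass}\wedge\langle\, w^{i,b}\equiv t \ (\mathrm{mod}\ q)\ \text{ and }\ (w^{i,b})_j=b'\,\rangle .$$
Strings are read here as integers. Let $F_q$ be the disjunction of $\langle\varphi(w)\rangle$ over the registers of level $\nu$, and let $F=\bigwedge_qF_q$. The size of $F$ is polynomial.

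Suppose that $u$ satisfies $\varphi$. The strings $u_1\cdots u_i0^{\nu-i}$, for $1\le i\le\nu$, are covered by a nonempty set of size at most $\nu D$. On this input and for every $q$, induction shows that the $i$th string is contained in a register of level $i$. So $F$ accepts.

Suppose now that $\varphi$ is unsatisfiable and $|Z|<K$. The product of the pairwise differences of the covered strings has fewer than $\nu K^2$ prime factors. Hence one of our primes $q$ gives these strings distinct residues. For this $q$, we claim that each register is empty or holds a string. Assume this at level $i-1$. Then pass is true exactly when its register holds some $w$ for which $w^{i,b}$ is covered. The strings sent to one register of level $i$ are thus covered and congruent, so they are equal. This proves the claim. It follows that $F_q$ is false. ∎

**Lemma 4.** *For each constant $\alpha\in(0,1)$, a CNF formula $\varphi$ can be turned in polynomial time into a Horn system $H$ of size $\sigma\ge|\varphi|$, with no empty premise set, such that $\mathrm{gen}(H)\le\sigma^\alpha$ if $\varphi$ is satisfiable, and $\mathrm{gen}(H)\ge\sigma^{1-\alpha}$ otherwise.*

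*Proof.* Apply Lemma 3 with $\beta=\alpha/4$. Replace the constant $1$ by the disjunction of all variables, which preserves both properties, and reduce the fan-in to two.

For a constant $h$, take as atoms the points of the grid $[Q]^h$. For each axis-parallel line, add a copy of the gates of $F$, whose variables are the $Q$ points of the line. A conjunction gives one implication, a disjunction gives one implication per input, and the constant $0$ gives none. In addition, the output gate of a copy implies each other gate of this copy and each point of its line. For large $K$, we have $K^h\le\sigma\le K^{(1+3\beta)h+C'}$, where $C'$ does not depend on $h$.

If $F$ accepts $Z$, then $Z^h$ is a generator. Indeed, once $[Q]^i\times Z^{h-i}$ is derived, the lines in direction $i+1$ yield $[Q]^{i+1}\times Z^{h-i-1}$. Once all points are derived, so are all gates. In the satisfiable case we obtain $\mathrm{gen}(H)\le K^{\beta h}\le\sigma^\alpha$.

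In the unsatisfiable case, let $S$ be a set of fewer than $K^{h-1}$ atoms. The real polynomials in $h$ variables, of degree less than $K$ in each variable, form a space of dimension $K^h$. Vanishing at a point imposes one linear condition, and vanishing on an axis-parallel line imposes $K$ conditions. So some nonzero polynomial in this space vanishes at the points of $S$ and on every line whose copy has a gate in $S$.

Let $Y$ be its set of zeros in the grid. Since $Q\ge K$, the set $Y$ is not the whole grid. Each line either lies in $Y$ or meets it in fewer than $K$ points. Extend $Y$ with all gates of the lines of the first kind. For each line of the second kind, add the gates that are true when the true variables are its points in $Y$. By Lemma 3, these do not include the output gate. The resulting set is closed, includes $S$, and misses a point. Therefore $\mathrm{gen}(H)\ge K^{h-1}$, which is at least $\sigma^{1-\alpha}$ when $h$ is a large enough constant. ∎

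## 4 Preference Learning

Lemma 1 turns into a learner by following the perturbed leader. We use this result of Neu and Bartók [20]. Let the decisions be vectors in $\{0,1\}^M$ with at most $a$ ones, and let the loss vectors lie in $[0,1]^M$ and be fully observed. Then one linear minimization over the decisions per trial suffices for expected regret $O(a^{3/2}\sqrt{T\log M})$.

**Theorem 1.** *For every constant $\kappa$ and every additive loss, $\mathcal N_\kappa[p,c,d]$ is efficiently learnable by a proper learner, with expected regret $O(Ba^{3/2}\sqrt{T\log M})$.*

*Proof.* Encode a network by the indicator vector of its $a$ rules. Divide the losses by $B$, and perform each minimization with Lemma 1. ∎

For the whole acyclic class, we build the network one rule at a time. The learner keeps a weight $w(R)$ for each rule, initially $1$. Each trial has $a$ steps. At step $i$, a rule is *awake* if its attribute has not yet received a rule and all its parents have. Let $A_i$ be the set of awake rules, which is nonempty because parentless rules exist. The learner draws a rule from $A_i$ with probability proportional to its weight, and adds it to the network.

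After the trial, with losses divided by $B$, the learner computes
$$\mu_i=\frac{\sum_{R\in A_i}w(R)\,\ell(R)}{\sum_{R\in A_i}w(R)},\qquad g(R)=\frac1a\sum_{i:\,R\in A_i}\big(\mu_i-\ell(R)\big).$$
It then multiplies $w(R)$ by $1+\eta\, g(R)$, where $\eta=\min\{1/2,\sqrt{(\ln M)/T}\}$.

**Theorem 2.** *For every additive loss, this efficient proper learner has ratio $a$ for $\mathcal N_{\mathtt{acy}}[p,c,d]$. Its expected loss is at most $a\min_N\sum_t\ell_t(N)+2Ba^2\sqrt{T\ln M}$.*

*Proof.* Assume $B=1$. We have $|g(R)|\le1$ and $\sum_Rw(R)g(R)=0$, so the total weight remains $M$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, each rule satisfies $\eta\sum_tg_t(R)-\eta^2T\le\ln M$. Hence $\sum_tg_t(R)\le2\sqrt{T\ln M}$. (When $\eta=1/2$, this bound follows directly from $g_t\le1$.)

Let $N$ be acyclic. At each step, consider the first untreated attribute in a topological order of $N$. Its rule in $N$ is awake. Moreover, each rule is awake during at most $a$ steps. Thus in every trial
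$$a\sum_{R\in N}g(R)\ \ge\ \sum_i\mu_i-a\,\ell(N).$$
The expected loss of the learner in the trial is $\mathbb E\sum_i\mu_i$. Summing over the trials gives the bound. ∎

## 5 Limits of Preference Learning

Our lower bounds use one assumption each.

**Clique assumption.** No bounded-error randomized algorithm decides whether a graph $G$ has a $k$-clique in time $f(k)\,|G|^{O(1)}$, for any computable $f$. This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$. As usual, we may suppose that $G$ is given with a proper coloring by $k$ colors.

**LPN assumption.** There are a dyadic $\tau\in(0,1/2)$ and a constant $\delta\in(0,1)$ with the following property. Let $s\in\mathbb F_2^\lambda$ be uniform, let $A$ be a uniform matrix with $\lambda$ columns and polynomially many rows, and let $e$ have independent Bernoulli($\tau$) entries. Then, for all large $\lambda$, any family of polynomial-size circuits recovers $s$ from $(A,As+e)$ with probability at most $2^{-\lambda^\delta}$. For comparison, the algorithm of [5] needs $2^{O(\lambda/\log\lambda)}$ time and samples. The assumption implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$, because with enough rows $s$ is almost always the vector that violates the fewest equations.

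Both reductions use a learner as a test. Feed an efficient learner of ratio $\rho$ with independent examples from an efficiently samplable distribution, and let $\mu$ be its expected loss per trial. By (2), for any inverse polynomial $\zeta$, some polynomial $T$ ensures
$$\mu\le\rho\,\min_{N\in\mathcal N}\mathbb E\,\ell(N)+\zeta. \tag{3}$$
Polynomially many independent runs estimate $\mu$ within $\zeta$ with high probability. In what follows, all attributes are unary and binary-valued, and the aggregator is the minimum, with $\min\emptyset=1$.

**Unboundedly many junctions.** Take a clique system with $L$ implications, whose weights $w_\iota$ sum to $\Omega$. Its atoms are attributes, and the schema may contain further attributes. The objects are $1,\dots,2\lambda$, and one reference links $o$ to $\lceil o/2\rceil$. Associate with each implication $\iota=(P\to x)$ the string $f_\iota(J)$ defined by
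$$f_\iota(J)(o)=\bigoplus_{y\in P}J_y(\lceil o/2\rceil).$$
This is the string proposed by a rule with parents $P$ and clause size at most $3$.

To draw an example, choose a uniform outcome $U$ and, independently, an implication $\iota=(P\to x)$ with probability $w_\iota/\Omega$. The response $J$ is $U$ with $U_x$ replaced by $f_\iota(U)$. All attributes are unknown in the instance.

**Lemma 5.** *If every selection has weight at most $W'$, then every completer has expected loss at least $a-W'/\Omega-(a+2L^2)2^{-\lambda}$ on this distribution.*

*Proof.* We may fix the coins of the completer. Consider an attribute other than the head of $\iota$. Its last $\lambda$ bits are uniform and independent of all other attributes. Its proposal is thus correct with probability at most $2^{-\lambda}$.

For the head, run the completer with the response $U$, and let $g_x(U)$ be its proposal for $x$. The run on $J$ agrees with this run until the head of $\iota$ has been proposed. So the head is correct exactly when $\iota$ belongs to
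$$S(U)=\{\iota'=(P\to x):\ g_x(U)=f_{\iota'}(U)\}.$$

We exclude two kinds of events. First, an implication may belong to $S(U)$ although one of its premises is still hidden when its head is proposed. Since a hidden premise is uniform given the past, this has probability at most $2^{-\lambda}$ for each implication. Second, two implications with the same head may produce the same string. Their premise sets differ, so this has probability $2^{-\lambda}$ for each pair.

Outside these events, $S(U)$ is a selection, with the order of the run as a topological order. Since $\iota$ is independent of $U$, the head is correct with probability at most $W'/\Omega+2L^2\,2^{-\lambda}$. ∎

**Theorem 3.** *Suppose that the Clique assumption holds. Let $p\ge2$, $c\ge3$, $d\ge2$, and let $\kappa$ be computable and nondecreasing. The following are equivalent:*

1. *$\kappa$ is bounded;*
2. *$\mathcal N_\kappa[p,c,d]$ is efficiently learnable for $\ell_{\mathtt{opt}}$ by a proper learner;*
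3. *$\mathcal N_\kappa[p,c,d]$ is efficiently learnable for $\ell_{\mathtt{rank}}$ by a proper learner;*
4. *$\mathcal N_\kappa[p,c,d]$ is efficiently learnable for $\ell_{\mathtt{cor}}$ by an arbitrary learner.*

*Proof.* By Theorem 1, statement 1 implies the others. Let $\kappa$ be unbounded. Given a colored graph $G$, form its clique system and add attributes until $\kappa(a)\ge k^2$. A time polynomial in the size of this instance has the form $f(k)|G|^{O(1)}$. It therefore suffices to show that each of the statements 2–4 lets us detect a clique in polynomial time.

*Statement 4.* Use the distribution above, with $(a+2L^2)2^{-\lambda}\le1/(4\Omega)$. If there is a clique, the selection of Lemma 2 gives a network of the class. This network is correct on the head of $\iota$ whenever $\iota$ is in the selection, so its expected loss is at most $a-W/\Omega$. By (3), we get $\mu\le a-W/\Omega+\zeta$. If there is no clique, Lemmas 2 and 5 apply in every trial and give $\mu\ge a-W/\Omega+3/(4\Omega)$. Taking $\zeta=1/(8\Omega)$ separates the two cases.

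*Statements 2 and 3.* Use a single object. Put $u_x=1$ for the vertices and $u_x=k+1$ for the other atoms, and let $u=\sum_xu_x$. Draw an atom $x$ with probability $u_x/u$. Then draw $J$ uniformly subject to $J_x=\bigoplus_{y\in P}J_y$ for all implications $P\to x$ with $P\neq\emptyset$.

For optimization, the instance is $J$ with $x$ erased. For ranking, $J$ is placed above the outcome obtained by flipping $x$. In both cases a network pays $1$ if its rule for $x$ prefers the wrong value, and pays $0$ otherwise.

Call $x$ *supported* in a network if its parents include one of its nonempty premise sets. These sets are pairwise disjoint. So if $x$ is drawn and is unsupported, its parents are independent of $J_x$, and the network pays $1/2$ in expectation.

If there is a clique, the network given by Lemma 2 errs only on the $k$ vertices of the clique, and its expected loss is $k/(2u)$. Suppose there is none, and take any acyclic network. Choose a supporting implication for each supported atom, and $\emptyset\to v$ for each unsupported vertex. This is a selection of weight $(k+1)|X|-\sum_{x\text{ unsupported}}u_x$. By Lemma 2, the last sum is at least $k+1$. Since a proper learner chooses its network before the example is drawn, $\mu\ge(k+1)/(2u)$. Taking $\zeta=1/(8u)$ in (3) separates the two cases. ∎

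**The whole acyclic class.** The gap in Lemma 5 is small compared with the losses themselves. To bound the ratio, we need examples on which all implications hold at once, and on which an efficient completer can still do little more than follow them.

Let $H$ be a Horn system of size $\sigma$ with no empty premise set, and put $\lambda=2\sigma^{\lceil2/\delta\rceil}+1$. Draw an independent uniform *secret* $k_x\in\mathbb F_2^\lambda$ for each atom. Let $E$ be the $\lambda^2\times\lambda$ matrix that repeats each bit $\lambda$ times. For each implication $\iota=(P\to x)$, draw uniform $\lambda^2\times\lambda$ matrices $A_{\iota,y}$ for $y\in P$, and a Bernoulli($\tau$) vector $e_\iota$. Put
$$b_\iota=\sum_{y\in P}A_{\iota,y}k_y+Ek_x+e_\iota. \tag{4}$$
The matrices and the vectors $b_\iota$ are the *public data*. From the secrets of $P$, one decodes $k_x$ by subtracting the sum in (4) and taking a majority in each block. By Hoeffding's inequality, all decodings are correct except with probability $\sigma\lambda e^{-\Omega(\lambda)}$.

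We now express decoding by preferences. An attribute *stores* a string if the bits of the string and their complements are its values on designated objects, and its other values are $0$. Consider a rule for an attribute $\mathtt u$ with one parent $\mathtt u'$ and a binary reference of its own. Its two entries, for $v\in\{0,1\}$, are
$$\mathtt u(o):\ (1-v)\succ v\ \mid\ \mathtt{wire}(o,o'),\ \mathtt u'(o')=v .$$
The best value of $\mathtt u(o)$ is the NAND of the values wired to $o$, and is $0$ if nothing is wired to $o$. Two such layers compute arbitrary DNFs of a stored string. In particular, they can store the next layer of any layered circuit of fan-in two. A chain of $2\Delta$ attributes over polynomially many objects thus evaluates any polynomial-size circuit of depth $\Delta$. The circuit is specified by the skeleton alone.

The schema has one attribute for each atom $x$, which stores $k_x$. Each implication $\iota=(P\to x)$ contributes the following *auxiliary* attributes.

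- For each $y\in P$, a chain starting from $y$ computes $A_{\iota,y}k_y$.
- If $|P|=2$, an attribute with two parents prefers, on each object, the exclusive or of the ends of the two chains. The second chain ends with each bit twice, in place of the bit and its complement. The new attribute therefore stores the sum.
- A last chain adds $b_\iota$ and takes the majorities. Its final layer is not a new attribute, but a candidate rule for $x$.

Parity and majority have circuits of logarithmic depth, so $a=O(\sigma\log\sigma)$. All rules have in-degree and clause size at most $2$.

In an example, the skeleton encodes the public data and all attributes are unknown. In the response, each atom stores its secret, and each auxiliary attribute takes the values that its rule prefers. Hence the auxiliary attributes of $P\to x$ are computable in polynomial time from the public data and the secrets of $P$.

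**Lemma 6.** *Suppose that the LPN assumption holds, and fix a polynomial $\Pi$. For all large $\sigma$ and every Horn system $H$ of size $\sigma$ with no empty premise set:*

1. *some network in $\mathcal N_{\mathtt{acy}}[2,2,2]$ has $\mathbb E\,\ell_{\mathtt{opt}}\le\mathrm{gen}(H)+1$;*
2. *every randomized completer of circuit size at most $\Pi(\sigma)$ has $\mathbb E\,\ell_{\mathtt{cor}}\ge\mathrm{gen}(H)/4$.*

*Proof.* For the first part, take a smallest generator and a derivation of all atoms from it. Make the atoms of the generator parentless. Give each other atom the candidate rule of the implication that derives it, and give the auxiliary attributes their own rules. This network is acyclic. When all decodings are correct, only the $\mathrm{gen}(H)$ parentless entries can be violated. Incorrect decodings add at most $4a\sigma\lambda e^{-\Omega(\lambda)}\le1$ to the expectation.

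For the second part, suppose that a completer has expected loss below $\mathrm{gen}(H)/4$. With probability greater than $1/2$, it makes fewer than $\mathrm{gen}(H)/2$ wrong proposals. In such a run, collect each atom whose attribute is wrong, and the premises of each implication having a wrong auxiliary attribute. We collect fewer than $\mathrm{gen}(H)$ atoms, so they lie in a closed set $C\ne X$.

Call an attribute *$C$-known* if it is an atom of $C$, or an auxiliary attribute of an implication whose premises lie in $C$. There are at most $2^\sigma$ closed sets. So, for one fixed closed set $C\neq X$, the event
$$\mathcal E:\ \text{every wrong proposal concerns a $C$-known attribute}$$
has probability greater than $2^{-\sigma-1}$. Fix also an atom $x^*\notin C$.

We use this to recover the secret $s$ from $\sigma\lambda^2$ LPN samples. Draw independent uniform vectors $k'_x$, and define implicitly
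$$k_x=k'_x\ \text{ for } x\in C,\qquad k_x=k'_x+s\ \text{ for } x\notin C.$$
Consider an implication $\iota=(P\to x)$. If $P\subseteq C$, then $x\in C$ because $C$ is closed, and we sample (4) directly. Otherwise, pick $y_0\in P\setminus C$ and take a fresh block $(A,b=As+e)$ of $\lambda^2$ samples. Draw $A_{\iota,y}$ uniformly for $y\ne y_0$, and define $A_{\iota,y_0}$ and $b_\iota$ by
$$\sum_{y\in P\setminus C}A_{\iota,y}+[x\notin C]\,E=A,\qquad b_\iota=b+\sum_{y\in P}A_{\iota,y}k'_y+Ek'_x .$$
Substitution shows that (4) holds with $e_\iota=e$. The secrets and the matrices are independent and uniform. The example thus has exactly the prescribed distribution.

Run the completer on this instance. When it treats a $C$-known attribute, show it the true value, which we can compute. When it treats any other attribute, show it its own proposal. On the event $\mathcal E$, induction on the steps shows that this simulation coincides with the real run. In that case the proposal for $x^*$ is correct, and it reveals $s=k_{x^*}+k'_{x^*}$.

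With $H$, $C$, $x^*$ and the best coins hard-wired, we obtain a polynomial-size circuit that recovers $s$ with probability greater than $2^{-\sigma-1}>2^{-\lambda^\delta}$. If such completers existed for infinitely many $\sigma$, the LPN assumption would fail. ∎

We can now show that the exponent of the ratio in Theorem 2 is optimal.

**Theorem 4.** *Suppose that the LPN assumption holds, and let $\varepsilon\in(0,1)$. No efficient arbitrary learner has ratio $a^{1-\varepsilon}$ for $\mathcal N_{\mathtt{acy}}[2,2,2]$ on optimization tasks. This holds even if the learner pays only $\ell_{\mathtt{cor}}$ while the best network pays $\ell_{\mathtt{opt}}$. In particular, no efficient proper learner has this ratio for $\ell_{\mathtt{opt}}$.*

*Proof.* By (1), it suffices to treat a learner that pays $\ell_{\mathtt{cor}}$ against networks that pay $\ell_{\mathtt{opt}}$. Given a formula, apply Lemma 4 with $\alpha=\varepsilon/8$, and run the learner on the examples above. For large $\sigma$, we have $a^{1-\varepsilon}\le\sigma^{1-\varepsilon/2}$.

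If the formula is satisfiable, the first part of Lemma 6 and (3) with $\zeta=1$ give
$$\mu\le\sigma^{1-\varepsilon/2}(\sigma^{\varepsilon/8}+1)+1=O(\sigma^{1-3\varepsilon/8}).$$
Suppose that it is unsatisfiable. In each trial, the learner is a randomized completer of polynomial circuit size, because the circuit can sample the earlier examples itself. The second part of Lemma 6 gives $\mu\ge\sigma^{1-\varepsilon/8}/4$.

Estimating $\mu$ therefore decides satisfiability in randomized polynomial time. This contradicts the LPN assumption. ∎

The lower bounds for arbitrary learners concern optimization tasks, charge one unit for each corrected attribute, and use skeletons whose number of objects grows with the schema. They make no claim about ordinary CP-nets, about rankers that are not networks, or about a loss that charges one unit for an entire wrong completion.
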